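# A multiphase sampling experiment for self-selected samples in which every unit has its own response function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Kim (2014) showed that recontacting the respondents of a self-selected sample can correct nonignorable selection when all units follow one logistic response model. We let every unit have its own unknown response function of its current categorical answer. The function is fixed over time apart from an unknown common intercept in each phase, and response probabilities are bounded away from zero and one. Answers may change and are never seen at a refusal. Suppose that a unit that refuses right after answering still holds that answer with probability at least a known $s>1/2$, and that each answer it can give recurs with probability bounded below. Then the population mean has a root-$n$ consistent, asymptotically normal estimator that uses $O(\log n)$ phases and $O(n)$ expected contacts. The threshold $1/2$ and the logarithmic number of phases are both sharp. More generally, when the answers of refusers are restricted by finitely many full-dimensional convex sets, we give a necessary and sufficient condition for root-$n$ estimation with $O(n)$ contacts. The root-$n$ rate is also attained, with $O(n\log n)$ contacts, when each unit follows its own unknown Markov chain with a uniformly positive and uniformly invertible transition matrix.

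## 1. Introduction

People decide whether to take part in a survey for reasons that are related to what they would say. The resulting bias does not shrink with the sample size [Meng (2018)]. The reasons also differ from person to person, which is the point of the leverage-saliency theory [Groves, Singer and Corning (2000)]. Supporting a candidate may make one voter eager to be interviewed and another reluctant.

Several kinds of additional data identify a nonignorable response mechanism. Alho (1990), Kim and Im (2014) and Miao, Li and Sun (2021) used callbacks to nonrespondents. D'Haultfœuille (2010) and Wang, Shao and Kim (2014) used a variable that predicts the answer but does not affect response. Li et al. (2023) let partially observed outcomes serve as such variables for each other, and Díaz (2026) used this self-censoring model for longitudinal data. In this work the identifying restrictions are placed on response functions shared by the population. Kyriazidou (1997) allowed a scalar unit effect in the selection equation and estimated regression slopes. Fernández-Val and Lee (2013) allowed unit-specific coefficients in moment equations, with bias corrections for long panels.

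Our starting point is the experiment of Chen and Kim (2014), who interviewed the respondents of the 2012 Iowa Caucus Survey a second time. They assumed a logistic model with common slopes and one intercept per phase. They examined persistent individual differences through a normal measurement error model and simulations, and they left the multiphase case open. The underlying question is whether recontacting respondents can recover the population mean when people differ arbitrarily in how their answer affects their participation.

We study the model

$$
\operatorname{logit}\operatorname{pr}(\text{unit } i \text{ responds in phase } k\mid \text{its history, current answer } y)=\alpha_k+g_i(y).
$$

Here $y$ is categorical, and the $\alpha_k$ and $g_i$ are bounded but otherwise unknown. The function $g_i$ may be related in any way to the unit's answers. Under this model we prove the following.

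1. Suppose that rough set-valued forecasts of the answers of refusers are available, and that they are valid and informative in the sense of condition (A) below. Then the mean has a root-$n$ consistent, asymptotically normal estimator (Theorems 3.1 and 3.2). Neither the $g_i$ nor the $\alpha_k$ are estimated.
2. Such forecasts exist if each possible answer of a unit recurs with probability bounded below and refusers keep their previous answer with probability at least a known $s>1/2$ (Theorem 4.1). No Markov or stationarity assumption is needed. Forecasts can also be learned if each unit follows a uniformly positive, uniformly invertible Markov chain (Theorem 4.2).
3. For finitely many full-dimensional convex forecasts, a rank condition is necessary and sufficient. When it fails, $O(n)$ contacts cannot beat the rate $n^{-1/4}$, even if all units share one response function (Theorem 5.1). For $s<1/2$ the mean is not identified (Corollary 5.1). No fixed number of phases gives consistency (Theorem 5.2).

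Thus, in the setting of item 3, unrestricted heterogeneity leaves the condition for root-$n$ estimation unchanged.

The estimator is a repeated averaging scheme in the spirit of DeGroot (1974). It is built to preserve, up to sampling noise, an average weighted by the unknown odds of refusal. Its projection step resembles that of Blackwell (1956). Removing bias by successive mean-zero corrections is the idea behind the method of Deshpande et al. (2018), where the regressor is known before each observation; here it is the answer, which may never be seen. Computing later corrections on smaller subsamples follows Rhee and Glynn (2015).

## 2. Basic setup

Consider $n$ independent and identically distributed units. We omit the unit index when possible. Answers lie in $\mathcal Y=\{1,\dots,m\}$, with $m\ge2$. Fix $\epsilon\in(0,1/2]$ and put $\eta=\epsilon^2/2$.

Each unit has an unobserved function $u:\mathcal Y\to[\epsilon,1/\epsilon]$. It also has an unobserved *repertoire* $S\subset\mathcal Y$, which contains every answer that it can hold. A unit that never changes its mind has a one-point repertoire. The numbers $\beta_0,\beta_1,\ldots\in[\epsilon,1/\epsilon]$ are unknown. In the notation of Section 1, $u=e^{-g}$ and $\beta_k=e^{\alpha_k}$.

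Phase 0 is the original survey. The answer $Y_0$ and a study variable $Z\in[0,1]$, for example $Z=1\{Y_0=y\}$, are observed when $\delta_0=1$, where

$$
\pi_0=\operatorname{pr}(\delta_0=1\mid u,S,Y_0,Z)=\frac{\beta_0}{\beta_0+u(Y_0)}. \tag{2.1}
$$

The parameter of interest is $\theta=E(Z)$. Units with $\delta_0=0$ are never contacted again, so all assumptions about later phases refer to units with $\delta_0=1$.

Phase $k\ge1$ consists of some preliminary contacts, possibly none, followed by one main contact. At the main contact the answer is $Y_k$ and the response indicator is $\delta_k$. The history of a unit is described by $\sigma$-fields $\mathcal F_0\subset\mathcal G_1\subset\mathcal F_1\subset\mathcal G_2\subset\cdots$, where

- $\mathcal F_0$ contains $(u,S,Y_0,Z,\delta_0)$;
- $\mathcal G_k$ contains everything recorded before the $k$th main contact;
- $\mathcal F_k$ also contains $(\delta_k,\delta_kY_k)$.

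They may contain further unobserved variables. We assume that

$$
\operatorname{pr}(\delta_k=1\mid\mathcal G_k,Y_k)=\frac{\beta_k}{\beta_k+u(Y_k)}. \tag{2.2}
$$

For categorical answers and bounded covariates, the response model of Chen and Kim (2014) is the case $u(y)=\exp(-\phi_1'x-\phi_2y)$. Their latent interest model, with bounded interest, is the case in which $u$ varies over units but not over $y$.

Let $\lambda_k=\operatorname{pr}(\delta_k=0\mid\mathcal G_k)$, which lies in $[\eta,1-\eta]$. Let

$$
q_k(y)=\operatorname{pr}(Y_k=y\mid\mathcal G_k,\delta_k=0)
$$

be the law of a refuser's answer. Write $\langle q,d\rangle=\sum_yq(y)d(y)$. By (2.2), for every $d\in\mathbb R^m$,

$$
E\{\delta_ku(Y_k)d(Y_k)\mid\mathcal G_k\}=\beta_k\lambda_k\langle q_k,d\rangle. \tag{2.3}
$$

In particular, $\nu_k=\delta_ku(Y_k)-\beta_k(1-\delta_k)$ has conditional mean zero given $\mathcal G_k$. Similarly, (2.1) gives

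$$
\mu:=E(Z\mid\delta_0=0)=\frac{E\{\delta_0u(Y_0)Z\}}{E\{\delta_0u(Y_0)\}}. \tag{2.4}
$$

A *forecast* is a $\mathcal G_k$-measurable, nonempty compact set $Q_k$ of probability vectors on $S$. To be used in practice it must be computable from the unit's record. Put

$$
I(Q,d)=\Big[\min_{q\in Q}\langle q,d\rangle,\ \max_{q\in Q}\langle q,d\rangle\Big],\qquad \|d\|_S=\max_{y\in S}|d(y)|.
$$

The only assumption on how answers change is the following.

**(A)** There are constants $\sigma\in(0,1]$ and $M$, and events $\Gamma_k\in\mathcal F_{k-1}$ with $\operatorname{pr}(\Gamma_k\mid\delta_0=1)\le M10^{-k}$, such that outside $\Gamma_k$:

- (A1) $q_k\in Q_k$;
- (A2) $E[\operatorname{dist}\{0,I(Q_k,d)\}^2\mid\mathcal F_{k-1}]\ge\sigma\|d\|_S^2$ for all $d\in\mathbb R^m$.

The sets $Q_k$ can be large and need not shrink. Section 4 derives (A) from simple conditions.

To limit the cost, we use nested subsamples. Choose $1=f_0=f_1\ge f_2\ge\cdots$ with $f_k\ge k^{-2}$ for $k\geq 1$. Give each unit a uniform variable $\omega_i$ on $(0,1)$, and carry out phase $k$ on

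$$
A_k=\{i:\delta_{0i}=1,\ \omega_i\le f_k\}.
$$

We regard each respondent's record as defined for all phases and independent of $\omega_i$. With $f_k=k^{-2}$, the expected total number of main contacts is less than $2n$.

We now define the estimator. Each respondent carries a table $b_{0i}\in[0,1]^m$, with one entry for each answer. Let $e(y)$ be the $y$th unit vector. For $k=1,\dots,K$, take three steps.

1. For $i\in A_k$ and real $r$, let $\phi_{ki}(r)$ be the point of $I(Q_{ki},b_{k-1,i})$ nearest to $r$, minus $r$. This function is nonincreasing and 1-Lipschitz.
2. Solve a calibration equation among the refusers,
$$
\sum_{i\in A_k}(1-\delta_{ki})\phi_{ki}(r_k)=0. \tag{2.5}
$$
The roots form a compact interval, and we take its midpoint.
3. Update the tables of the respondents,
$$
b_{ki}=b_{k-1,i}-\delta_{ki}\,\phi_{ki}(r_k)\,e(Y_{ki}). \tag{2.6}
$$

If nobody refuses, the tables are left unchanged. The output is

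$$
\hat\tau=|A_K|^{-1}\sum_{i\in A_K}b_{Ki}(Y_{0i}),
$$

or zero if $A_K$ is empty.

Run the scheme twice on the same data. The start $b_{0i}=Z_ie(Y_{0i})$ gives $\hat\tau^Z$, and the start $b_{0i}=e(Y_{0i})$ gives $\hat\tau^1$. Let $\hat\mu$ be $\hat\tau^Z/\hat\tau^1$ truncated to $[0,1]$, or zero if $\hat\tau^1\le0$. The proposed estimator is

$$
\hat\theta=\frac1n\sum_{i=1}^n\{\delta_{0i}Z_i+(1-\delta_{0i})\hat\mu\}. \tag{2.7}
$$

To see why this works, suppose that answers never change. Then each unit holds one relevant number, and those who respond replace it by the mean among those who refuse. Take $\beta_1=1$ and two large groups of respondents of equal size, with $(u,Z)=(1,0)$ and $(3,1)$. The mean among refusers is $0.6$, so the group means move from $(0,1)$ to $(0.3,0.9)$. They are closer together, and their $u$-weighted average is still $3/4$. Repetition reveals this average, which is (2.4).

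## 3. Main results

**Theorem 3.1.** *Assume (2.1), (2.2) and (A). There are $C<\infty$ and $\rho\in(0,1)$, depending only on $(m,\epsilon,\sigma,M)$, such that for $1\le K\le n^{1/4}$,*

$$
E(\hat\theta-\theta)^2\le C\,(n^{-1}+\rho^{2K}).
$$

Thus $K$ of order $\log n$ gives the root-$n$ rate. The root $r_k$ depends on the responses of phase $k$, and the next lemma controls that dependence.

**Lemma 3.1.** *Let $\xi_1,\dots,\xi_N$ be independent bounded random functions on $[t-R,t+R]$, with nonrandom Lipschitz constants $L_i$. Put $\Xi(r)=\sum_i\{\xi_i(r)-E\xi_i(r)\}$. Then*

$$
E\sup_r\{\Xi(r)-\Xi(t)\}^2\le2R^2\sum_iL_i^2.
$$

*Proof.* By the Cauchy–Schwarz inequality, the supremum is at most $R\int_{t-R}^{t+R}\Xi'(x)^2dx$. For almost every $x$, $E\,\Xi'(x)^2=\sum_i\operatorname{var}\xi_i'(x)\le\sum_iL_i^2$. ∎

*Proof of Theorem 3.1.* Throughout, $C$ denotes constants depending only on $(m,\epsilon,\sigma,M)$. Since $|\hat\theta-\theta|\le1$, we may take $n$ large.

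Put $n_k=|A_k|$, and let $\mathcal E$ be the event that $n_k\ge\eta nf_k/2$ for all $0\le k\le K$. Since $nf_k\ge\sqrt n$, Chernoff's inequality gives $\operatorname{pr}(\mathcal E^c)\le C/n$. In Steps 1–4 we condition on sizes $(n_0,\dots,n_K)$ that satisfy $\mathcal E$. Then $A_0$ is an independent sample of respondents, and $A_k$ is a simple random sample from $A_{k-1}$.

Consider either run. By (2.5), $r_k$ is an average of points of the refusers' intervals $I(Q_{ki},b_{k-1,i})$. By induction,

$$
|r_k|\le3^{k-1},\qquad |b_{ki}(y)|\le3^k. \tag{3.1}
$$

Put $w_i(y)=u_i(y)1\{y\in S_i\}$ and $W_k=\sum_{i\in A_k}\langle w_i,1\rangle\ge\epsilon n_k$. Define the weighted mean and dispersion of the tables by

$$
\tau_k=\frac1{W_k}\sum_{i\in A_k}\langle w_i,b_{ki}\rangle,\qquad
V_k=\frac1{n_k}\sum_{i\in A_k}\langle w_i,(b_{ki}-\tau_k)^2\rangle,
$$

where squares are taken entrywise. Replacing $\tau_k$ by any other number can only increase $V_k$. Define $\tau_k^-$ and $V_k^-$ in the same way on $A_k$, with $b_{k-1,i}$ in place of $b_{ki}$.

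*Step 1: subsampling.* Using the center $\tau_{k-1}$ in $V_k^-$ gives $EV_k^-\le EV_{k-1}$. The numbers $\langle w_i,b_{k-1,i}-\tau_{k-1}\rangle$ have mean zero on $A_{k-1}$ and mean square at most $(m/\epsilon)V_{k-1}$. Their sum over $A_k$ equals $W_k(\tau_k^--\tau_{k-1})$. The variance formula for simple random sampling therefore gives

$$
E(\tau_k^--\tau_{k-1})^2\le C\,EV_{k-1}/n_k. \tag{3.2}
$$

*Step 2: the weighted mean is nearly preserved.* In this step and the next, condition also on $A_0,\dots,A_k$ and on every $\mathcal F_{k-1,i}$. The tables $b_i=b_{k-1,i}$ are then fixed, and the units are independent. Drop the index $k$ on unit variables, let sums run over $A_k$, and write

$$
N=n_k,\quad t=\tau_k^-,\quad V=V_k^-,\quad D_i=\|b_i-t\|_{S_i},\quad R=\frac2\eta\sqrt{V/\epsilon}.
$$

Then $\sum D_i^2\le NV/\epsilon$. Since $I(Q_i,b_i)\subset[t-D_i,t+D_i]$, we have $|\phi_i(r)|\le D_i+|r-t|$. For the same reason, $|r_k-t|$ is at most the mean of $D_i$ among refusers.

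Let $G$ be the event that at least $\eta N/2$ units refuse. Then $\operatorname{pr}(G^c)\le e^{-\eta N/8}$, and $|r_k-t|\le R$ on $G$. In all cases the new entries on $S_i$ lie within $3\max_jD_j$ of $t$, so

$$
(\tau_k-t)^2+V_k\le CNV. \tag{3.3}
$$

If someone refuses, (2.6) and (2.5) give

$$
W_k(\tau_k-t)=-\sum\delta_iu_i(Y_i)\phi_i(r_k)=-\sum\nu_i\phi_i(r_k). \tag{3.4}
$$

For each fixed $r$, $\nu_i\phi_i(r)$ has mean zero. It is $C$-Lipschitz in $r$, and at $r=t$ it is bounded by $CD_i$. Use Lemma 3.1 on $G$ and (3.3) on $G^c$ to obtain

$$
E(\tau_k-t)^2\le\frac C{N^2}\Big(\sum D_i^2+NR^2\Big)+CNVe^{-\eta N/8}\le\frac{CV}N. \tag{3.5}
$$

*Step 3: the dispersion contracts.* Define

$$
\Delta_i(r)=\delta_iu_i(Y_i)\phi_i(r)\big[\phi_i(r)-2\{b_i(Y_i)-t\}\big]+2\beta_k(1-\delta_i)\phi_i(r)(r-t).
$$

At $r=r_k$, the first term is the change in $\langle w_i,(b_i-t)^2\rangle$, and the second terms sum to zero by (2.5). Put $\tilde r=r_k$ on $G$ and $\tilde r=t$ on $G^c$. By (3.3) and the bound $|\sum\Delta_i(t)|\le CNV$,

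$$
NV_k\le NV+\sum\Delta_i(\tilde r)+CN^2V\,1_{G^c}. \tag{3.6}
$$

Fix $r$ with $|r-t|\le R$. By (2.3),

$$
E\{\Delta_i(r)\mid\mathcal G_{ki}\}=\beta_k\lambda_i\,\phi_i(r)\big[\phi_i(r)-2(\langle q_i,b_i\rangle-r)\big].
$$

Outside $\Gamma_{ki}$, (A1) places $\langle q_i,b_i\rangle$ in $I(Q_i,b_i)$. Hence $\phi_i(r)(\langle q_i,b_i\rangle-r)\ge\phi_i(r)^2$, and the last display is at most $-\epsilon\eta\,\phi_i(r)^2$.

Now $|\phi_i(r)|=\operatorname{dist}\{0,I(Q_i,b_i-r)\}$, so (A2) applies with $d=b_i-r$. With $\kappa=\epsilon^2\eta\sigma/m$,

$$
E\Delta_i(r)\le-\kappa\langle w_i,(b_i-r)^2\rangle+C9^k1_{\Gamma_{ki}}.
$$

On $\Gamma_{ki}$ this holds because $b_i$, $t$ and $R$ are bounded by $C3^k$. Since $t$ minimizes the weighted sum of squares,

$$
\sum E\Delta_i(r)\le-\kappa NV+C9^k\sum1_{\Gamma_{ki}}\qquad\text{whenever }|r-t|\le R. \tag{3.7}
$$

On this interval $\Delta_i$ has Lipschitz constant $C(D_i+R)$. The centered sum $\Xi(r)=\sum\{\Delta_i(r)-E\Delta_i(r)\}$ has $E\,\Xi(t)=0$. Lemma 3.1 thus gives

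$$
E\,\Xi(\tilde r)\le CR\Big\{\sum(D_i+R)^2\Big\}^{1/2}\le C\sqrt N\,V.
$$

Combining this with (3.6) and (3.7),

$$
EV_k\le(1-\kappa+CN^{-1/2})V+C9^kN^{-1}\sum1_{\Gamma_{ki}}. \tag{3.8}
$$

*Step 4: iteration.* Return to conditioning on the sizes only. For large $n$ we have $Cn_k^{-1/2}\le\kappa/2$ for every $k\le K$. Step 1 and (3.8) give

$$
EV_k\le(1-\kappa/2)EV_{k-1}+C(9/10)^k.
$$

Also $V_0\le m/\epsilon$. Choose $\rho\in(0,1)$ with $\rho^2>\max(1-\kappa/2,\,9/10)$. Then $EV_k\le C\rho^{2k}$. By (3.2), (3.5) and the inequality $(\hat\tau-\tau_K)^2\le V_K/\epsilon$,

$$
\|\tau_k-\tau_{k-1}\|_2\le Ck\rho^kn^{-1/2},\qquad \|\hat\tau-\tau_K\|_2\le C\rho^K, \tag{3.9}
$$

where $\|\cdot\|_2$ is the root mean square. Summing gives $\|\hat\tau-\tau_0\|_2\le C(n^{-1/2}+\rho^K)$.

*Step 5: the ratio.* Put

$$
\tilde\mu=\frac{\tau_0^Z}{\tau_0^1}=\frac{\sum_{i\in A_0}u_i(Y_{0i})Z_i}{\sum_{i\in A_0}u_i(Y_{0i})}.
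$$

We have $\tau_0^1\ge\epsilon^2/m$, and both $\hat\mu$ and $\tilde\mu$ lie in $[0,1]$. Considering whether or not $\hat\tau^1\ge\epsilon^2/(2m)$ gives

$$
|\hat\mu-\tilde\mu|\le\frac{2m}{\epsilon^2}\big(|\hat\tau^Z-\tau_0^Z|+|\hat\tau^1-\tau_0^1|\big).
$$

By (2.4), $\tilde\mu-\mu$ is a sum of $n_0$ independent, bounded, centered terms, divided by a number that is at least $\epsilon n_0$. Finally, $n^{-1}\sum_i\{\delta_{0i}Z_i+(1-\delta_{0i})\mu\}$ has unconditional mean $\theta$ and variance at most $1/n$. Together with $\operatorname{pr}(\mathcal E^c)\le C/n$, these bounds prove the theorem. ∎

**Remark 3.1.** Steps 1 and 2 do not use (A). For any forecasts, and given positive sizes,

$$
\|\hat\tau-\tau_0\|_2\le C\sum_{k\le K}(EV_{k-1}/n_k)^{1/2}+C(EV_K)^{1/2}.
$$

So wrong forecasts can do harm only by keeping the tables apart.

We next compare $\hat\theta$ with the infeasible estimator $\tilde\theta$, which uses $\tilde\mu$ in (2.7) and so requires every $u_i$.

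**Theorem 3.2.** *Assume (2.1), (2.2) and (A). Keep the population law, the forecasts and the $f_k$ fixed as $n\to\infty$. If $K\le n^{1/4}$ and $\sqrt n\rho^K\to0$, then*

$$
\hat\theta-\theta=\frac1n\sum_{i=1}^n\Big\{\frac{\delta_{0i}}{\pi_{0i}}(Z_i-\mu)+\mu-\theta+\zeta_i\Big\}+o_p(n^{-1/2}),
$$

*where the summands are independent and identically distributed, $E\zeta^2<\infty$ and $E(\zeta\mid\mathcal F_0)=0$. Hence $\sqrt n(\hat\theta-\theta)$ is asymptotically normal with mean zero and variance*

$$
\operatorname{var}\{\delta_0(Z-\mu)/\pi_0\}+E\zeta^2.
$$

The first term is the asymptotic variance of $\tilde\theta$. The second is the cost of not knowing the response functions.

*Proof.* We use a standard fact [van der Vaart (1998), Example 19.7 and Lemma 19.24]. Let $h_x$ be uniformly bounded functions that are uniformly Lipschitz in a parameter $x$ from a bounded subset of a Euclidean space. Then the law of large numbers holds uniformly in $x$. Moreover, if the $L^2$ distance between $h_{\hat x}$ and $h_{x^*}$ tends to zero in probability, then their centered sample means differ by $o_p(n^{-1/2})$.

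Fix $k$ and one run. For a single respondent, apply (2.6) with given numbers $\mathbf r=(r_1,\dots,r_k)$ in the range (3.1). Let $c_k(\mathbf r)$ be the resulting value of $\phi_k(r_k)$, and let $b_k(\mathbf r)$ be the resulting table. Both are bounded and Lipschitz in $\mathbf r$.

Define population versions recursively from $b_0^*=b_0$. Let $\phi_k^*$ be formed from $b_{k-1}^*$. Let $r_k^*\in[-3^{k-1},3^{k-1}]$ solve $E\{\delta_0(1-\delta_k)\phi_k^*(r)\}=0$; a root exists by continuity. Put $c_k^*=c_k(\mathbf r^*)$ and $b_k^*=b_k(\mathbf r^*)$.

Let $\hat{\mathbf r}$ be the sample roots, which exist with probability tending to one. We claim that $c_k(\hat{\mathbf r})\to c_k^*$ and $b_k(\hat{\mathbf r})\to b_k^*$ in probability, in the $L^2$ norm of a fresh respondent.

Suppose that the claim holds for the table at $k-1$. We have

$$
|c_k(\hat{\mathbf r})-\phi_k^*(\hat r_k)|\le\|b_{k-1}(\hat{\mathbf r})-b_{k-1}^*\|_S.
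$$

Equation (2.5) and the uniform law of large numbers then give, with the expectation taken over a fresh unit,

$$
E\big[\delta_0(1-\delta_k)\{\phi_k^*(\hat r_k)-\phi_k^*(r_k^*)\}\big]\to_p0.
$$

By monotonicity, the difference in braces has the same sign for all units. It is $\mathcal G_k$-measurable and bounded, and $\lambda_k\ge\eta$. It therefore tends to zero in $L^1$ and in $L^2$. This proves the claim, whether or not $r_k^*$ is unique.

Put $a_k=\delta_01\{\omega\le f_k\}$. By Step 1 and (3.4),

$$
\tau_k-\tau_{k-1}=\frac1{W_k}\sum_{i=1}^n\Big[\Big(a_{ki}-\frac{f_k}{f_{k-1}}a_{k-1,i}\Big)\langle w_i,b_{k-1,i}(\hat{\mathbf r})-\tau_{k-1}\rangle-a_{ki}\nu_{ki}c_{ki}(\hat{\mathbf r})\Big].
$$

The summand has mean zero at every fixed value of $(\hat{\mathbf r},\tau_{k-1})$. Let $\bar W=E\{\delta_0\langle w,1\rangle\}$ and $\tau^*=E\{\delta_0\langle w,b_0\rangle\}/\bar W$. Then $W_k/n\to_pf_k\bar W$, and $\tau_{k-1}\to_p\tau^*$ by (3.9). The standard fact gives $\tau_k-\tau_{k-1}=n^{-1}\sum_i\psi_{ki}+o_p(n^{-1/2})$, where

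$$
\psi_k=\frac1{\bar W}\Big[\Big(\frac{a_k}{f_k}-\frac{a_{k-1}}{f_{k-1}}\Big)\langle w,b_{k-1}^*-\tau^*\rangle-\frac{a_k}{f_k}\nu_kc_k^*\Big].
$$

Clearly $E(\psi_k\mid\mathcal F_0)=0$. The central limit theorem, Fatou's lemma and (3.9) give $\|\psi_k\|_2\le Ck\rho^k$. Thus $\psi=\sum_k\psi_k$ converges in $L^2$.

By (3.9), the phases beyond a fixed $k_0$ contribute to $\sqrt n(\hat\tau-\tau_0)$ a term whose root mean square on $\mathcal E$ is at most $C\sum_{k>k_0}k\rho^k+C\sqrt n\rho^K$. Letting first $n$ and then $k_0$ tend to infinity,

$$
\hat\tau-\tau_0=n^{-1}\sum_i\psi_i+o_p(n^{-1/2}).
$$

Apply this to both runs and linearize the ratio. This gives $\hat\theta-\tilde\theta=n^{-1}\sum_i\zeta_i+o_p(n^{-1/2})$, with

$$
\zeta=\operatorname{pr}(\delta_0=0)\,(\psi^Z-\mu\psi^1)/\tau^{1*}.
$$

The truncation of $\hat\mu$ is asymptotically inactive if $0<\mu<1$. If $\mu$ is 0 or 1, then $Z$ is constant and $\hat\tau^Z=\mu\hat\tau^1$ exactly. Finally, linearizing $\tilde\theta$ with $E\{\delta_0u(Y_0)\}=\beta_0\operatorname{pr}(\delta_0=0)$ gives the remaining terms of the expansion. ∎

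**Remark 3.2.** Confidence intervals follow by the method of random groups. Split the units into a fixed number $g\ge2$ of equal groups, and compute $\hat\theta$ separately in each. If Theorem 3.2 applies to the groups and $\operatorname{var}(Z)>0$, the Student interval with $g-1$ degrees of freedom has asymptotically exact coverage.

## 4. Use of previous answers

### 4.1. Persistent answers

Let every phase begin with $\ell$ preliminary contacts. These contacts need not obey (2.2). Consider two conditions.

- **(P1)** At each preliminary contact of phase $k$, each $y\in S$ is reported with probability at least $p>0$, given $\mathcal F_{k-1}$ and the earlier contacts of that phase.
- **(P2)** If the last preliminary contact of phase $k$ gave the answer $j$, then $q_k(j)\ge s$.

These conditions allow trends, long memory, reactions to being interviewed, and units that never change their minds.

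Condition (P2) follows from ordinary persistence when selection is not too strong. Suppose that a unit keeps its answer with conditional probability at least $s_0$, and that $\max_Su/\min_Su\le\Lambda$. By Bayes' rule, (P2) holds with $s=s_0/\{s_0+\Lambda(1-s_0)\}$.

Let $\hat S$ be the set of answers that the unit has reported so far. If the last preliminary contact gave $j$, let $Q_k$ consist of all laws $q$ on $\hat S$ with $q(j)\ge s$. Then

$$
I(Q_k,b)=\big[\,s\,b(j)+(1-s)\min_{\hat S}b,\ \ s\,b(j)+(1-s)\max_{\hat S}b\,\big].
$$

If that contact was refused, let $Q_k$ consist of all laws on $\hat S$.

**Theorem 4.1.** *Assume (2.1), (2.2), (P1) and (P2), with a known $s>1/2$ and with $(1-p)^\ell\le1/10$. Then these forecasts satisfy (A), so Theorems 3.1 and 3.2 apply. With $f_k=k^{-2}$, the expected total number of recontacts is less than $2(\ell+1)n$.*

*Proof.* Let $\Gamma_k$ be the event that some $y\in S$ has not been reported before phase $k$. By (P1), its probability is at most $m10^{-(k-1)}$. Outside $\Gamma_k$ we have $\hat S=S$, and (A1) follows from (P2).

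Given $d$, choose $j\in S$ with $|d(j)|=\|d\|_S$. With conditional probability at least $p$, the last preliminary contact gives $j$. In that case

$$
\operatorname{dist}\{0,I(Q_k,d)\}\ge s|d(j)|-(1-s)\|d\|_S=(2s-1)\|d\|_S.
$$

So (A) holds with $\sigma=p(2s-1)^2$ and $M=10m$. ∎

### 4.2. Unknown Markov dynamics

Forecasts can also be learned, with no assumption of persistence. Suppose that all original respondents are contacted at times $t=1,\dots,T$. Each unit has its own unobserved transition matrix $P$ on $S=\mathcal Y$.

Let the history at time $t$ consist of $(u,P,Z)$ and all earlier answers and response indicators. Given the history, assume that $Y_t$ has law $P(Y_{t-1},\cdot)$. Assume also that (2.2) holds at time $t$ given the history and $Y_t$, with an unknown $\beta_t\in[\epsilon,1/\epsilon]$.

**Theorem 4.2.** *In this setting, assume (2.1), and suppose that every unit satisfies*

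$$
\min_{j,y}P(j,y)\ge\epsilon,\qquad \|Pd\|_\infty\ge\epsilon\|d\|_\infty\quad\text{for all } d.
$$

*There are constants $C_0$ and $C$, depending only on $(m,\epsilon)$, and an estimator using $T=\lceil C_0\log n\rceil$ recontacts per respondent, whose mean squared error is at most $C/n$. The estimator requires knowledge only of $m$ and $\epsilon$.*

*Proof.* Take $n$ large. We will choose a small $\gamma>0$ and then a large $C_0$. The constants that multiply $\gamma$ below depend only on $(m,\epsilon)$.

*Choosing times with similar intercepts.* Let $\varpi$ be the stationary law of $P$, and put

$$
\Psi(\beta)=E\Big\{\sum_y\varpi(y)\frac{\beta}{\beta+u(y)}\ \Big|\ \delta_0=1\Big\}.
$$

Then $\Psi'\ge\epsilon^3/4$ on $[\epsilon,1/\epsilon]$. Since the entries of $P$ are at least $\epsilon$,

$$
|\operatorname{pr}(\delta_t=1\mid\delta_0=1)-\Psi(\beta_t)|\le(1-\epsilon)^t.
$$

Set aside half of the units as a pilot sample. By Hoeffding's inequality, all its response rates are within $\gamma$ of their population values, except with probability $O(1/n)$.

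Put $K=\lfloor\gamma T/10\rfloor$. Among the even times $t\le T$ with $(1-\epsilon)^t\le\gamma$, the pigeonhole principle gives $2K$ times whose pilot rates lie in an interval of length $\gamma$. At these times the $\beta_t$ are within $C\gamma$ of one of them, say $\bar\beta$. Condition on such a pilot sample, and use only the other half from now on.

*Learning rough forecasts.* For one unit, put $\bar\pi(y)=\bar\beta/\{\bar\beta+u(y)\}$ and $H(j,y)=P(j,y)\bar\pi(y)$. Among the first $K$ chosen times $t$, consider those for which the unit reported $j$ at time $t-1$. Let $\hat H(j,y)$ be the fraction of them at which it reported $y$.

A report of $j$ at time $t-1$ has probability at least $\epsilon\eta$ given everything through time $t-2$. Apply Azuma's inequality to the numerator and the denominator of $\hat H$. It gives $\max|\hat H-H|\le C\gamma$, except with probability $Ce^{-c\gamma^2K}$ for some $c>0$. This probability is at most $n^{-2}$ for large $C_0$.

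We have $H(1/\bar\pi)=\mathbf 1$ and $\|H^{-1}\|_\infty\le1/(\epsilon\eta)$. Define probability vectors

$$
\bar q^{\,j}(y)\ \propto\ P(j,y)\{1-\bar\pi(y)\}=H(j,y)\{(H^{-1}\mathbf 1)(y)-1\}.
$$

The unnormalized entries are at least $\epsilon\eta$. For small $\gamma$, substituting $\hat H$ therefore gives probability vectors $\hat q^{\,j}$ within $C\gamma$ of $\bar q^{\,j}$ in the $\ell^1$ norm. At any chosen time that follows a report of $j$, the true law of a refuser's answer is also within $C\gamma$ of $\bar q^{\,j}$.

*Applying Theorem 3.1.* Use the last $K$ chosen times as main contacts, with $f_k=1$. Include the learning period in $\mathcal F_0$. After a report of $j$ at the preceding time, let the forecast consist of all laws within $\ell^1$ distance $C_1\gamma$ of $\hat q^{\,j}$. Choose $C_1$ so that, when learning succeeds, this set contains both $\bar q^{\,j}$ and the true law. After a refusal, or if $\hat q^{\,j}$ is not a well-defined probability vector, use all laws.

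When learning succeeds, (A1) holds. Moreover,

$$
\max_j|\langle\bar q^{\,j},d\rangle|\ge\|P\{(1-\bar\pi)d\}\|_\infty\ge\epsilon\eta\|d\|_\infty.
$$

If $2C_1\gamma\le\epsilon\eta/2$, then (A2) holds with $\sigma=(\epsilon\eta)^3/4$.

For the analysis only, replace $\hat q^{\,j}$ by $\bar q^{\,j}$ in any unit whose learning failed. The modified forecasts satisfy (A) with $\Gamma_k$ empty, and they change the estimator with probability at most $1/n$. Theorem 3.1 completes the proof once $C_0$ is large enough that $\rho^{2K}\le1/n$. ∎

## 5. Necessity of the conditions

### 5.1. The rank condition

Let $Q^1,\dots,Q^J$ be compact convex sets of probability vectors on $\mathcal Y$. Assume that each has nonempty interior in the hyperplane of vectors that sum to one. Fix $0<p\le1/J$.

Let $\mathcal P$ be the class of populations that satisfy (2.1) and (2.2) with $S=\mathcal Y$, and in which a label $j_k$ is recorded before each main contact such that

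$$
\operatorname{pr}(j_k=j\mid\mathcal F_{k-1})\ge p\quad\text{for all } j,\qquad q_k\in Q^{j_k}.
$$

The target is the law of $Y_0$. A design may choose adaptively which original respondents to recontact.

**Theorem 5.1.** *Consider the condition*

**(R)** *for every choice of $q^1\in Q^1,\dots,q^J\in Q^J$, the vectors $q^1,\dots,q^J$ span $\mathbb R^m$.*

*(a) If (R) holds, the law of $Y_0$ can be estimated with root mean squared error $O(n^{-1/2})$, uniformly over $\mathcal P$, using fewer than $2n$ expected main contacts.*

*(b) If (R) fails, then for any $n$ and any design with at most $B\ge1$ expected main contacts, every estimator has worst-case root mean squared error at least $cB^{-1/4}$. Here $c>0$ depends only on the sets.*

*(c) If some choice of interior points fails to span $\mathbb R^m$, the law of $Y_0$ is not identified, even with unlimited recontacts.*

*Parts (b) and (c) remain true if all units are known to share one function $u$.*

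*Proof.* (a) By convexity, (R) says that every $d\ne0$ has $0\notin I(Q^j,d)$ for some $j$. The continuous function $\max_j\operatorname{dist}\{0,I(Q^j,d)\}$ thus has a positive minimum on $\|d\|_\infty=1$. So $Q_k=Q^{j_k}$ satisfies (A), and Theorem 3.1 applies to each $Z=1\{Y_0=y\}$.

(b) Choose $q^j\in Q^j$ and $d$ with $\|d\|_\infty=1$ and $\langle q^j,d\rangle=0$ for all $j$. The vector $d$ is not constant. Choose $a\in(0,1]$ and points $q^j_\circ$ such that $Q^j$ contains the relative $\ell^1$ ball of radius $a$ around $q_\circ^j$. Put $\alpha=B^{-1/4}$ and

$$
\tilde q^{\,j}=(1-\alpha)q^j+\alpha q^j_\circ,\qquad h_j=\langle\tilde q^{\,j},d\rangle.
$$

Then $|h_j|\le\alpha$, and $Q^j$ contains the ball of radius $a\alpha$ around $\tilde q^{\,j}$.

We define one population for each $\gamma\in\{0,a\alpha/4\}$. All units have $u=1+\gamma d$. Let $\beta_0=1+\gamma\bar d$, where $\bar d$ is the mean of the entries of $d$, and let $\beta_k=1$ for $k\ge1$. In phase 0, set

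$$
\operatorname{pr}(\delta_0=1,Y_0=y)=\frac1{2m},\qquad \operatorname{pr}(\delta_0=0,Y_0=y)=\frac{u(y)}{2m\beta_0}.
$$

Labels are independent and uniform. Given the past and the label $j$, set

$$
\operatorname{pr}(\delta_k=1,Y_k=y)=\frac{\tilde q^{\,j}(y)}{2+\gamma h_j},\qquad
\operatorname{pr}(\delta_k=0,Y_k=y)=\frac{\tilde q^{\,j}(y)u(y)}{2+\gamma h_j}. \tag{5.1}
$$

Then (2.1) and (2.2) hold. The law of a refuser's answer is $\tilde q^{\,j}u/(1+\gamma h_j)$, which is within $4\gamma\le a\alpha$ of $\tilde q^{\,j}$. Both populations therefore belong to $\mathcal P$.

The phase 0 observations have the same law in both populations. So do the labels, and the answers given a response. Only the response probability differs: it is $1/2$ in one population and $1/(2+x)$ in the other, where $x=a\alpha h_j/4$. The Kullback–Leibler divergence per main contact is

$$
\tfrac12\log\Big\{1+\frac{x^2}{4(1+x)}\Big\}\le\frac{x^2}4\le\frac{\alpha^4}{64}.
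$$

By the chain rule, the total divergence under any adaptive design is at most $B\alpha^4/64=1/64$. By Pinsker's inequality, the total variation distance is less than $1/2$.

The two values of $\operatorname{pr}(Y_0=y)$ differ by $\gamma|d(y)-\bar d|/(2m\beta_0)$, evaluated at $\gamma=a\alpha/4$. For some $y$ this is at least a constant times $\alpha$. Le Cam's two-point argument gives (b).

(c) Use the same construction with $\tilde q^{\,j}$ equal to the given interior points, $d$ orthogonal to all of them, and $\gamma$ either zero or small and positive. Now every $h_j$ is zero. The observed laws coincide, while the laws of $Y_0$ differ. ∎

**Corollary 5.1.** *Consider the populations satisfying (2.1), (2.2), (P1) and (P2), with $p\le1/9$. If $s=1/2$, any design with at most $B\geq 1$ expected recontacts has worst-case root mean squared error at least $cB^{-1/4}$ for $\operatorname{pr}(Y_0=1)$. If $s<1/2$, this probability is not identified. Both statements hold even if the preliminary contacts obey (2.2).*

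*Proof.* Use the preceding construction on the repertoire $\{1,2\}$, with $d=(1,-1)$. Let $Q^j=\{q:q(j)\ge s\}$ for $j=1,2$, and let $Q^3$ consist of all laws. Each set contains $q^j=(1/2,1/2)$, which is an interior point when $s<1/2$. For $s=1/2$, take the points $q_\circ^j$ to be $(3/4,1/4)$, $(1/4,3/4)$ and $(1/2,1/2)$.

Generate every contact, preliminary or main, by (5.1). The label is the answer at the previous contact, or 3 after a refusal. Then (P2) holds, and each answer is reported with probability at least $(1/4)/(9/4)=1/9$. The labels are functions of the observed past, so the chain rule applies as before. ∎

### 5.2. The number of phases

The last result adapts the moment-matching obstruction known from capture–recapture with heterogeneity [Link (2003)].

**Theorem 5.2.** *For every $T\ge1$, there are two populations satisfying (2.1) and (2.2) at every contact, with answers that never change, that have the following properties. Any design that recontacts only original respondents, each at most $T$ times, has the same observed law in both. Their values of $\operatorname{pr}(Y_0=1)$ differ by at least $(6e)^{-(T+1)}/18$.*

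*Proof.* Put $v_j=1/3+j/\{3(T+1)\}$ for $j=0,\dots,T+1$. Let $F_+$ and $F_-$ put mass $2^{-T}\binom{T+1}j$ on $v_j$ for even and odd $j$, respectively. These probability measures agree on polynomials of degree at most $T$. The formula for the $(T+1)$st difference of $1/v$ gives

$$
\Big|\int v^{-1}\,d(F_+-F_-)\Big|=\frac{2^{-T}(T+1)!}{\{3(T+1)\}^{T+1}\prod_jv_j}\ge(6e)^{-(T+1)}.
$$

Let $\operatorname{pr}(\delta_0=1)=1/2$, and let $\beta_k=1$ at all recontacts. Half of the respondents have answer 2 and $u=1$. The others have answer 1 and $u=1/v-1\in[1/2,2]$, where $v$ has law $F_\pm$. Let $\bar u_\pm$ be the mean of $u$ in this second group. Equation (2.1), with $\beta_0=(1+\bar u_\pm)/2$, then determines the nonrespondents.

The probability of any pattern of $T$ responses is a polynomial in $v$ of degree at most $T$. So the observed laws agree. By (2.4),

$$
\operatorname{pr}(Y_0=1)=\frac14+\frac{\bar u_\pm}{2(1+\bar u_\pm)}.
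$$

This function of $\bar u$ has derivative at least $1/18$ on $[1/2,2]$, which gives the result. ∎

These populations satisfy (P1) with $p=1/3$ and (P2) with $s=1$. Hence no two-phase procedure is consistent throughout the model of Theorem 4.1 when $p\le1/3$. A uniform root-$n$ rate in that model requires a number of phases of order at least $\log n$.

## 6. Concluding remarks

The recontact experiment does not need a response function common to all units. Each unit's function may be arbitrary, provided that it is stable up to common shifts in the log odds and that the answers of refusers can be roughly forecast. Repeated phases then turn an inequality such as (P2) into point identification at the parametric rate. With persistent answers the total cost has the same order as that of a two-phase survey.

Several restrictions remain. The answer that drives response is categorical, and response probabilities are bounded away from zero and one. The stability of $u$ between the original survey and the recontacts is assumed. Under (P1), an answer that a unit can hold must keep recurring, so permanent changes of opinion are not covered by Theorem 4.1. We have treated only means at the time of the original survey.

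The constants in our bounds are not optimized, and we make no claim about performance at a particular sample size. The smallest attainable value of the extra variance $E\zeta^2$ for a given budget is an open question.
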